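# On Exact Maximum-Likelihood Decoding of Expander Codes by Erasing and Peeling

Claude

*Autonomous unpublished manuscript*

*Abstract*—Maximum-likelihood (ML) decoding of linear codes is NP-hard in the worst case. Xu and Hassibi showed that at every rate below one there are nevertheless asymptotically good expander codes that can be ML decoded in expected polynomial time, without preprocessing, over any binary symmetric channel (BSC) whose flipping probability is below a positive threshold depending on the rate. We give a short, self-contained proof. The main observation is that Viderman's erasure-based decoder, run with a stricter peeling rule, can output only ML codewords, whether or not the Tanner graph expands. This follows from a single count of edges. The proof uses no bit-flipping analysis, linear programming, flows or matchings, and the expected time is linear. Adding a bipartite matching test to the same decoder also recovers, in expected time $O(n^2)$, Xu and Hassibi's result for general $3/4$-expanders and their whole explicit rate region, under their conditions on rate and noise.

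## I. Introduction

Over a BSC with flipping probability $p<1/2$, an ML decoder must return a codeword nearest to the received word. This task is NP-hard for general linear codes [1], even if the code may be preprocessed [2]. Xu and Hassibi [3] proved that the expected complexity can behave very differently. For every rate $0<r<1$ there are asymptotically good low density parity check (LDPC) codes which, for all sufficiently small $p$, have exponentially small error probability and an exact ML decoder running in expected polynomial time. (A family has rate $r$ if its rates tend to $r$. It is asymptotically good if $r>0$ and its minimum distance grows linearly with the length $n$.)

Their method is to run a fast decoder that either returns an ML codeword or reports failure, and to search exhaustively after a failure. The difficulty lies in this fast *ML certificate decoder*. Without preprocessing it knows neither the minimum distance nor whether the graph expands, so it must establish optimality by itself.

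The certificate decoder of [3] relies on the bit-flipping theorem of Sipser and Spielman [4], a series of max-flow problems with nonuniform capacities, and the $\delta$-matchings of Feldman et al. [5]. One may instead use the linear programming (LP) decoder, whose analysis in [5] was shortened by Viderman [6]. That route still requires a polynomial-time LP solver, the dual witness criterion of [5], and a witness built from Hall's theorem. Recently, Zhao, Yuan and Liu [7] obtained exact decoding in expected linear time for all bounded-degree LDPC codes at sufficiently low noise. Expected linear time is therefore not new. Their result needs no expansion, but its proof, by recursive local searches and cluster counting, is considerably longer.

We show that no separate certification stage is needed. Our decoder erases the suspicious bits and then recovers them one at a time, recovering a bit only when many checks determine it. When the erasing stops, each unerased bit shares few checks with the erased set. When the recovery finishes, every subset of the erased set has been seen to expand. These two facts force the output to be ML.

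The erasing step and its guarantee (Lemma 2) are due to Viderman [8]. We prove the guarantee in full, with a count like those in [5], [6]; other simplified treatments appear in [9], [10]. Recovering erasures by peeling [11] and trying error patterns in order of weight [12] are standard. The fallback scheme comes from [3], and the edge count in Lemma 1 is a relative of the one in [3, Lemma 6]. Lemma 3 is the union bound of [5], carried out in an ensemble of Gallager's type [13]. What we add is the stricter peeling rule and the observation that it makes the decoder certify its own output.

Section II describes and analyzes the decoder. Section III proves the main theorem, namely [3, Theorem 2] in its stronger form without preprocessing, and deduces that the achievable rates approach capacity as $p\to0$. Section IV recovers the numerical guarantees of [3, Theorem 1 and Lemma 8], and is the only place where a matching is used. We do not revisit the Gaussian-channel or NP-hardness results of [3].

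## II. An ML Certificate Decoder by Erasing and Peeling

Let $G$ be a Tanner graph with $n$ variable nodes, each adjacent to $c$ distinct checks, where $c$ is a constant. Isolated checks are discarded. Let $C$ be the binary code of $G$ or any linear subcode of it. For a set $S$ of variables, $N(S)$ denotes the set of adjacent checks. A check is *private* to $v$ in $S$ if $v$ is its only neighbor in $S$. As in [3], $G$ is a $(k,\Delta)$-expander if $|N(S)|>\Delta|S|$ whenever $1\le|S|\le k$.

We write $\mathbf y$ for the received word, $E$ for the set of flipped positions, and $T$ for the set of checks of $G$ that $\mathbf y$ violates. Thus $T\subseteq N(E)$. Throughout, $p<1/2$, and time and storage are measured on a unit-cost random access machine. The decoder has an integer parameter $h\ge1$.

**Erase-and-Peel Algorithm**

1) *Erase.* Start with $L=\emptyset$. While some variable outside $L$ has more than $h$ of its checks in $T\cup N(L)$, add it to $L$.
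2) *Peel.* Start with $S=L$ and $\mathbf x=\mathbf y$. While some $v\in S$ has at least $(c+h)/2$ private checks in $S$, set $x_v$ so as to satisfy one of them, and remove $v$ from $S$.
3) If $S=\emptyset$ and $\mathbf x\in C$, output $\mathbf x$. Otherwise report failure.

A check enters $T\cup N(L)$ at most once and becomes private at most once. With counters at the nodes and a queue of eligible variables, Steps 1 and 2 therefore take time $O(n)$.

A check that is private to $v$ when $v$ is removed is adjacent to no variable removed later. So if Step 2 empties $S$, it has given the variables of $L$ pairwise disjoint sets of at least $(c+h)/2$ adjacent checks each. Hence

$$2|N(A)|\ \ge\ (c+h)|A|\qquad\text{for all }A\subseteq L. \tag{1}$$

*Lemma 1:* Let $G$ be any Tanner graph of left degree $c$, and suppose that the set $L$ produced by Step 1 satisfies (1). Then any $\mathbf x\in C$ that agrees with $\mathbf y$ outside $L$ is an ML codeword. In particular, every output of the algorithm is an ML codeword.

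*Proof:* Let $\mathbf x'\in C$ differ from $\mathbf x$ on the set $A$ inside $L$ and on the set $B$ outside $L$. Every check has an even number of neighbors in $A\cup B$, so each check in $N(A)$ has at least two. Since Step 1 has stopped, each variable of $B$ has at most $h$ checks in $N(A)\subseteq N(L)$. Counting the edges between $A\cup B$ and $N(A)$ gives

$$(c+h)|A|\ \le\ 2|N(A)|\ \le\ c|A|+h|B|,$$

so $|A|\le|B|$. Passing from $\mathbf x$ to $\mathbf x'$ creates $|B|$ disagreements with $\mathbf y$ outside $L$ and removes at most $|A|$ inside $L$. Hence $\mathbf x'$ is no closer to $\mathbf y$ than $\mathbf x$ is. ∎

Expansion of $G$ is needed only to show that the algorithm rarely fails.

*Lemma 2:* Let $G$ be a $(k,\delta c)$-expander, where $k$ is a positive integer and $1/2<\delta<1$.

(a) Every set $S$ with $1\le|S|\le k$ contains a variable with more than $(2\delta-1)c$ private checks in $S$. In particular, $C$ has minimum distance greater than $k$.

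(b) If $h\le(2\delta-1)c$ and $|E|\le\left(1-\frac{(1-\delta)c}{h+1}\right)k$, then Step 1 ends with $|L|<k$ and $E\subseteq L$.

*Proof:* (a) If $u$ checks have exactly one neighbor in $S$, then $c|S|\ge2|N(S)|-u$. So $u>(2\delta-1)c|S|$, and we average over $S$. The support of a codeword has no private checks, which gives the distance bound.

(b) Follow the set $M=E\cup L$ during Step 1. It starts with $|E|<k$ elements and grows by one variable at a time. Since $T\cup N(L)\subseteq N(M)$, each variable joining $M$ already has at least $h+1$ checks in $N(M)$. If $|M|$ ever reached $k$, we would have

$$|N(M)|\ \le\ ck-(h+1)(k-|E|)\ \le\ \delta ck,$$

contrary to expansion. Thus $|L|<k$.

Suppose that $E\setminus L$ is nonempty at the end. By (a), some $v\in E\setminus L$ has more than $h$ private checks in $E\setminus L$. Each of these either lies in $N(L)$, or has $v$ as its only neighbor in $E$ and so lies in $T$. Step 1 would then have added $v$, a contradiction. ∎

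**Note**: When $E\subseteq L$, all bits of $\mathbf x$ outside $S$ are correct throughout Step 2, because a private check computes $x_v$ from bits outside $S$. If the peeling finishes, it therefore yields the transmitted codeword.

## III. Expected Linear Complexity Exact ML Decoding without Preprocessing

We first construct the codes, keeping track of the constant for use in Section IV.

*Lemma 3:* Let $0<t\le r<1$, let $a\ge1$ and $b\ge2$ be integers, and put $c=a+b$ and

$$\alpha=\left(2e^{a+1}\Big(\frac{a}{1-r}\Big)^{b}\right)^{-1/(b-1)}. \tag{2}$$

For all large $n$ there is an $(\alpha n,a)$-expander with left degree $c$ and check degrees at most $d=\lceil c/(1-r)\rceil$. Fixing some bits of its code to zero gives a subcode $C$ of dimension $\lfloor tn\rfloor-c$.

*Proof:* Take $c$ groups of $\ell=\lceil(1-r)n/c\rceil$ checks, $m=c\ell$ in all, and give each check $d$ sockets. Independently for each group, attach the $n$ variables to distinct sockets of that group uniformly at random.

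Let $1\le s\le\alpha n$. Since $\alpha\le(1-r)/a$, we have $as\le m$. Fix a set $S$ of $s$ variables and a set $Q$ of $as$ checks, of which $q_i$ lie in group $i$. By the AM–GM inequality,

$$\Pr[N(S)\subseteq Q]\ \le\ \prod_{i=1}^c(q_i/\ell)^s\ \le\ (as/m)^{cs}.$$

Using $\binom uv\le(eu/v)^v$ and $m\ge(1-r)n$, the probability that some $s$ variables have at most $as$ neighbors is at most

$$\binom ns\binom m{as}\Big(\frac{as}m\Big)^{cs}\le\left[e^{a+1}\Big(\frac a{1-r}\Big)^b\Big(\frac sn\Big)^{b-1}\right]^s\le2^{-s}.$$

These finitely many bounds sum to less than $1$, so the expander exists. Its code has dimension at least $n-m>rn-c$. Fixing the bits to zero one after another lowers the dimension to $0$ in steps of at most one, so we can stop at $\lfloor tn\rfloor-c$. ∎

The main theorem follows from these three lemmas.

*Theorem 1:* For every $0<r<1$ there are a threshold $p^*>0$ and an asymptotically good family of LDPC expander codes of rate $r$ with the following property. Over a BSC with $0\le p<p^*$, exact ML decoding without preprocessing takes expected time $O(n)$ and worst-case storage $O(n)$, and its block error probability is exponentially small in $n$.

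*Proof:* Take the codes of Lemma 3 with $t=r$, $a=14$ and $b=2$, so that $c=16$ and $\delta=7/8$. They are asymptotically good by Lemma 2(a), and membership in them can be tested in time $O(n)$.

Run the algorithm with $h=8$. If it fails, try the words $\mathbf y+\mathbf z$ one at a time, in order of increasing weight of $\mathbf z$, until a codeword appears. By Lemma 1 this decoder is exact on every input, whether or not the graph expands. It uses storage $O(n)$.

Put $k=\lfloor\alpha n\rfloor$. If $|E|\le\alpha n/2$, then $|E|\le k/2\le 7k/9$, and Lemma 2(b) gives $E\subseteq L$ and $|L|<k$. Since $(c+h)/2=12=(2\delta-1)c$, Lemma 2(a) shows that the peeling finishes. The algorithm then outputs the transmitted codeword.

A search or a decoding error can therefore occur only if $w=|E|>\alpha n/2$. A given value of $w$ has probability at most $\binom nwp^w\le(enp/w)^w$, and it leads to at most $\sum_{i\le w}\binom ni\le(en/w)^w$ trials. Set $p^*=(\alpha/(2e))^2$. The error probability and the expected number of trials are then both at most

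$$\sum_{w>\alpha n/2}\Big(\frac{e^2n^2p}{w^2}\Big)^w\ \le\ \sum_{w>\alpha n/2}\Big(\frac p{p^*}\Big)^w,$$

which is exponentially small for $p<p^*$. The algorithm and each trial cost $O(n)$, so the expected time is $O(n)$. ∎

Following [3], let $R_{ML}(p)$ be the set of rates of asymptotically good families that have exponentially small error probability and admit exact ML decoding in expected polynomial time without preprocessing.

*Corollary 1:* $R_{ML}(p)$ contains every rate $0<r<1-28e^8p^{1/4}$. In particular, the gap between $\sup R_{ML}(p)$ and the channel capacity tends to zero as $p\to0$.

*Proof:* In the proof of Theorem 1 we have $\alpha=(1-r)^2/(392e^{15})$, so $p^*=\big((1-r)/(28e^8)\big)^4$. The capacity is at most $1$. ∎

## IV. Weaker Expanders and the Explicit Rate Region

Theorem 1 was free to choose a very good expander. The numerical statements of [3] also cover weaker expanders, on which the strict peeling may stall. Lemma 1 needs only condition (1), however, and this condition can be tested directly.

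Make $c+h$ copies of each variable in $L$ and two copies of each check, and join two copies whenever the originals are adjacent. Hall's theorem states that one side of a bipartite graph can be matched into the other exactly when each of its subsets has at least as many neighbors as elements. So (1) holds exactly when all the variable copies can be matched. This graph has $O(n)$ edges, and augmenting paths decide the question in time $O(n^2)$ [14].

Let $D(x\|p)=x\log_2\frac xp+(1-x)\log_2\frac{1-x}{1-p}$. We use the Chernoff bound $\Pr[\,|E|\ge xn\,]\le2^{-nD(x\|p)}$ for $0<p<x<1$.

*Theorem 2:* Fix $c$, $0<\alpha<1$ and $2/3<\delta<1$ with $(2\delta-1)c\ge1$, and put $\rho=\frac{3\delta-2}{2\delta-1}\alpha$. Fix also $0<p<\rho$ and $t<D(\rho\|p)$. Let $G$ be any $(\alpha n,\delta c)$-expander of left degree $c$, and let $C$ be a linear subcode of its code, of rate at most $t$, specified by at most $n$ further parity checks. Then $C$ can be ML decoded exactly, without preprocessing or knowledge of $\alpha$ and $\delta$, in expected time $O(n^2)$ and worst-case polynomial storage. The block error probability is at most $2^{-n(D(\rho\|p)-o(1))}$.

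*Proof:* For each $h=1,\dots,c$, run Step 1 and test (1). If (1) holds, run Steps 2 and 3, now asking for only one private check in Step 2. All of this takes time $O(n^2)$, and any output is ML by Lemma 1. If every $h$ fails, compute a generator matrix and examine the at most $2^{tn}$ codewords one at a time. This needs only polynomial storage.

Consider the run with $h=\lfloor(2\delta-1)c\rfloor$, and put $k=\lfloor\alpha n\rfloor$. Suppose that $|E|\le\rho n-1$. Since $h+1>(2\delta-1)c$,

$$|E|\ \le\ \frac{3\delta-2}{2\delta-1}\,k\ \le\ \Big(1-\frac{(1-\delta)c}{h+1}\Big)k,$$

so Lemma 2(b) gives $E\subseteq L$ and $|L|<k$. Condition (1) follows from expansion, because $2\delta c\ge c+h$. The peeling finishes by Lemma 2(a), so this run returns the transmitted codeword. The run sees only $\mathbf y$, and the same argument applies to any codeword within distance $\rho n-1$ of $\mathbf y$. The transmitted codeword is thus the only such codeword, and hence the unique ML codeword.

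A search or a decoding error therefore requires $|E|>\rho n-1$. By the Chernoff bound this has probability at most $2^{-n(D(\rho\|p)-o(1))}$. The search costs $2^{tn}n^{O(1)}$, and $t<D(\rho\|p)$, so its expected cost tends to zero. ∎

**Note**: Taking $\delta=3/4$ gives $\rho=\alpha/2$. This is [3, Theorem 1], now without preprocessing. (The only excluded degree is $c=1$, where $C=\{\mathbf 0\}$ once $\alpha n\ge2$.) If the minimum distance is precomputed, as it is in that theorem, the matching can again be omitted. One accepts a codeword that lies within half the minimum distance of $\mathbf y$, and this radius exceeds $\alpha n/2$ by Lemma 2(a).

*Corollary 2:* Let $0<t\le r<1$ and $\delta>2/3$, where $a=\delta c$ and $b=(1-\delta)c\ge2$ are integers. Define $\alpha$ by (2), and put $\rho=\frac{3\delta-2}{2\delta-1}\alpha$. If $0<p<\rho$ and $t<D(\rho\|p)$, then $t\in R_{ML}(p)$. Thus $R_{ML}(p)$ contains the entire region of [3, Lemma 8].

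*Proof:* The codes of Lemma 3 have rates at most $t$ and tending to $t$, and they are asymptotically good by Lemma 2(a). Since $(2\delta-1)c=a-b\ge1$, Theorem 2 applies to them. ∎
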